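# Last-iterate rates for products of resolvents with varying parameters: logarithmic, polynomial, or none

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that finitely many maximal monotone mappings on a Hilbert space have a common zero. Their resolvents are applied in sweeps, each once per sweep, with parameters varying arbitrarily in $[1,1+\varepsilon]$. We study the worst-case residual of the last iterate. If the resolvents in each sweep share one parameter, the residual after $n$ sweeps is $O((\log n)^{-\gamma})$ for some $\gamma>0$, even when the order changes between sweeps. A power of the logarithm is the true order, already for two mappings with linear graphs. For a product of a fixed number $m\ge2$ of resolvents in a fixed order, the best exponent is $\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. If each mapping has its own parameter, there is no uniform rate. For subdifferentials the rate is polynomial in both cases. For projections onto $m$ convex sets in changing order, the best exponent is of order $1/m$ as $m\to\infty$.

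**Keywords:** Maximal monotone mapping, common zero, product of resolvents, last iterate, rate of asymptotic regularity.

**2020 MSC:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A_1,\dots,A_m$, $m\ge2$, are maximal monotone mappings on $H$ with $\Omega=\bigcap_iA_i^{-1}0\neq\emptyset$. We write $J_r^A=(I+rA)^{-1}$ and measure the quality of a point by the residual
$$R(x)=\max_{1\le i\le m}\|x-J_1^{A_i}x\|,$$
which vanishes exactly on $\Omega$.

Following Wei and Tan [17], Qiu, Chen and Ceng [13] treat two finite families of such mappings through the operator
$$S_{r_n}G_{r_n}=J_{r_n}^{A_k}\cdots J_{r_n}^{A_1}\Big(a_0I+\sum_{j=1}^la_jJ_{r_n}^{B_j}\Big),\tag{1.1}$$
where the $a_j$ are positive and have sum one. They ask for no regularity of $\{r_n\}$, and in Step 4 of their proof they handle (1.1) as if it did not depend on $n$. This raises the question of how much the variation of $r_n$ costs. We study it for the following class of operators.

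**Definition 1.1.** Fix weights $w_1,\dots,w_m\in(0,1]$. An *arrangement* is an ordered partition of $\{1,\dots,m\}$ into blocks $\beta$ with $\sum_{i\in\beta}w_i\le1$. The *sweep* with this arrangement and with parameters $r_1,\dots,r_m$ applies, block after block, the mappings
$$I-\sum_{i\in\beta}w_i\,(I-J_{r_i}^{A_i}).$$
It has a *common parameter* if $r_1=\dots=r_m$.

Products of resolvents, their averages, and (1.1) are sweeps. We consider
$$x_0\in H,\qquad x_{n+1}=T_nx_n,\tag{1.2}$$
where the $T_n$ are sweeps with the same weights and with parameters in $[1,1+\varepsilon]$, $\varepsilon>0$. Every compact range of positive parameters reduces to this one when the $A_i$ are multiplied by a constant.

The qualitative theory of such iterations is insensitive to changes of parameters and order; see Combettes [4]. So is the estimate $\sum_nR(x_n)^2<\infty$, which shows that the *best* of the first $n$ iterates has residual $O(n^{-1/2})$.

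Less is known about the *last* iterate. For one mapping, Brézis and Lions [3] obtained a bound that gives $O(n^{-1/2})$ for arbitrary parameters in our range. For several mappings and a fixed sweep, the standard estimate $\|x_{n+1}-x_n\|=O(n^{-1/2})$ gives $R(x_n)=O(n^{-1/4})$; see Evron et al. [6] for cyclic projections. Reich and Zalas [14] obtained $o(n^{-1/2})$ for cyclic projections onto subspaces. For a fixed sweep, Halpern's iteration gives $O(n^{-1/2})$ by the estimate in [11]. The arguments for a fixed sweep use that the same mapping is applied at every step. We know of no last-iterate rate for several maximal monotone mappings when the parameter or the order varies freely.

In this paper we prove such a rate and show that it has the correct form. The worst-case behaviour of $R(x_n)$ is as follows.

| | common parameter | separate parameters |
|---|---|---|
| maximal monotone mappings | negative power of $\log n$ (Theorems 3.1, 3.3) | no uniform rate (Theorem 3.4) |
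| subdifferentials | negative power of $n$ (Theorem 3.5) | negative power of $n$ (Theorem 3.5) |

Thus an arbitrarily small oscillation of $r_n$ in (1.1), with $k\ge2$, can destroy every polynomial rate, but a logarithmic rate always survives.

## 2. Preliminaries

**Lemma 2.1** ([2]). *If $A$ is maximal monotone and $r>0$, then $J_r^A$ and $I-J_r^A$ are nonexpansive on $H$, and $y=J_r^Ax$ if and only if $(x-y)/r\in Ay$.*

Hence sweeps are nonexpansive and $R$ is $1$-Lipschitz. Comparing $x$ with $y+u$ also gives
$$\|x-J_1^Ax\|\le\|x-y\|+2\|u\|\qquad\text{whenever }u\in Ay.\tag{2.1}$$

**Lemma 2.2** (Hardy's inequality, [9]). *For $a_1,\dots,a_k\ge0$,*
$$\sum_{j=1}^k\Big(\frac1j\sum_{i=1}^ja_i\Big)^2\le4\sum_{j=1}^ka_j^2.$$

**Lemma 2.3** (Bernstein's inequality, [16]). *There is an absolute constant $c>0$ such that, for independent random variables with $\mathbb Ee^{|X_l|/10}\le2$ and for $y>0$,*
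$$\mathbb P\Big(\Big|\sum_{l=1}^i(X_l-\mathbb EX_l)\Big|\ge y\Big)\le2\exp\big(-c\min\{y^2/i,\ y\}\big).$$

**Lemma 2.4.** *Let $P$ be an odd prime, let $\chi$ be the Legendre symbol modulo $P$, and put $p(i)=\chi(i)/\sqrt P+1/P$. Then $p$ never vanishes, its $P$ cyclic shifts are orthonormal in $\mathbb R^P$, and $\sum_{i=0}^{P-1}|p(i)|\ge(P-1)/\sqrt P$.*

*Proof.* The first claim is clear. Quadratic Gauss sums have modulus $\sqrt P$, and $\sum_i\chi(i)=0$. So the discrete Fourier transform of $p$ has modulus one everywhere, which is the second claim. Finally, $\sum_i\chi(i)p(i)=(P-1)/\sqrt P$. □

**Lemma 2.5.** *Let $K$ be self-adjoint on a Hilbert space $H_0$, with $0\le K\le I$. There is a closed subspace $L\subset H_0\oplus H_0$ such that, for every $x\in H_0$, the first component of the projection $P_L(x,0)$ is $Kx$ and $\operatorname{dist}((x,0),L)^2=\langle(I-K)x,x\rangle$.*

*Proof.* Take the range of the isometry $y\mapsto(K^{1/2}y,(I-K)^{1/2}y)$. □

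## 3. Rates of convergence and their optimality

We begin with the upper bound. Put $d=\operatorname{dist}(x_0,\Omega)$ and $\kappa=1+\varepsilon$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.2), where $T_n$ has a common parameter $r_n\in[1,1+\varepsilon]$. Put $\eta=m\varepsilon$ if all sweeps have the same arrangement, and $\eta=2m(1+\varepsilon)$ otherwise. Then*
$$R(x_n)\le\frac{C\,d}{(\log(n+2))^{\gamma}},\qquad\gamma=\frac12\log_2\Big(1+\frac1{9\eta^2}\Big),$$
*for all $n\ge0$, where $C$ depends only on $m$, $\varepsilon$ and the weights. For a fixed arrangement, $\gamma\ge\log_2(1/\varepsilon)-\log_2(3m)$.*

*Proof.* The proof has four steps.

**Step 1.** An inequality for any two sweeps.

Give $H^m$ the inner product $(u,u')=\sum_iw_i\langle u_i,u_i'\rangle$, with norm $|\cdot|$. In sweep $n$, let $y_{n,i}$ be the output of the $i$th resolvent, and let $r_nu_{n,i}$ be its input minus its output. Then $u_{n,i}\in A_iy_{n,i}$. Put
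$$u_n=(u_{n,i})_i,\qquad v_n=\sum_iw_iu_{n,i},\qquad\bar x_n=\tfrac12(x_n+x_{n+1}).$$
We have $x_{n+1}=x_n-r_nv_n$ and $\|v_n\|^2\le m|u_n|^2$. Write $l\prec i$ if the block of $l$ precedes that of $i$ in sweep $n$. Then
$$y_{n,i}=\bar x_n-r_n(\Gamma_nu_n)_i,\qquad(\Gamma_nu)_i=u_i+\sum_{l\prec i}w_lu_l-\frac12\sum_lw_lu_l.\tag{3.1}$$
Since $(\Gamma_nu-u)_i=\frac12\sum_l\pm w_lu_l$, we have $\|\Gamma_n\|\le1+m/2\le m$. Therefore $\|r_s\Gamma_s-r_t\Gamma_t\|\le\eta$ for all $s,t$. Expanding the inner product gives
$$(u,\Gamma_nu)=|u|^2-\frac12\sum_\beta\Big\|\sum_{i\in\beta}w_iu_i\Big\|^2\ge\frac12|u|^2.$$

For $p\in\Omega$, monotonicity gives $\sum_iw_i\langle u_{n,i},y_{n,i}-p\rangle\ge0$. Hence
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=2r_n\langle v_n,\bar x_n-p\rangle\ge r_n^2|u_n|^2.\tag{3.2}$$
Monotonicity between sweeps $s$ and $t$ gives, in the same way,
$$\begin{aligned}\langle v_s-v_t,\bar x_s-\bar x_t\rangle&\ge(u_s-u_t,\ r_s\Gamma_su_s-r_t\Gamma_tu_t)\\&\ge\tfrac12|u_s-u_t|^2-\eta|u_s-u_t||u_t|\\&\ge\tfrac14|u_s-u_t|^2-\eta^2|u_t|^2.\end{aligned}\tag{3.3}$$

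**Step 2.** Integration over pairs of times.

Fix $n$. Starting at $0$, lay out consecutive intervals of lengths $r_n,r_{n-1},\dots,r_0$, called *cells*. They fill $[0,\tau]$, where $\tau\ge n+1$. On the cell of sweep $s$, let the functions $u,v,\bar x$ equal $u_s,v_s,\bar x_s$, and let $X$ run affinely from $x_{s+1}$ to $x_s$. Then $X'=v$. The difference $Z=X-\bar x$ has mean zero on each cell, and $\|Z\|\le\kappa\|v\|/2$. Put
$$E(h)=\int_0^h|u(\sigma)|^2\,d\sigma.$$
We have $E(1)=|u_n|^2$, and $E(\tau)\le d^2$ by (3.2).

Let $K\ge\kappa$ be a constant to be chosen, and let $h\ge1$ satisfy $5K^3h^2\le\tau$. Put
$$B=Kh,\qquad M=\lceil KB\rceil,\qquad L=(2M+1)B\le5K^3h^2.$$
Divide $[B,L]$ into $M$ intervals of length $2B$. The first half of each contains an endpoint of a cell. So there is such an endpoint $a\in[B,L-B]$ with $\int_a^{a+B}|u|^2\le E(L)/M$.

Let $\mathcal R=\{(\sigma,\sigma'):0\le\sigma\le a,\ \sigma\le\sigma'\le\sigma+B\}$, and write $\Delta f=f(\sigma')-f(\sigma)$. Along the line $\sigma'=\sigma+b$, the function $\langle\Delta v,\Delta X\rangle$ is the derivative of $\frac12\|\Delta X\|^2$. Thus
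$$\iint_{\mathcal R}\langle\Delta v,\Delta X\rangle\le\frac12\int_0^B\|X(a+b)-X(a)\|^2\,db\le\frac{mB^2}{2M}E(L).\tag{3.4}$$

The function $\langle\Delta v,\Delta Z\rangle$ has integral zero over every product of two cells, and it vanishes on the product of a cell with itself. Hence only products meeting the line $\sigma'=\sigma+B$ contribute to its integral over $\mathcal R$. Their points in $\mathcal R$ satisfy $B-2\kappa\le\sigma'-\sigma\le B$. Since $|\langle\Delta v,\Delta Z\rangle|\le\kappa(\|v(\sigma)\|^2+\|v(\sigma')\|^2)$,
$$\Big|\iint_{\mathcal R}\langle\Delta v,\Delta Z\rangle\Big|\le4\kappa^2mE(L).\tag{3.5}$$
Combining (3.3), (3.4) and (3.5), we obtain
$$\frac14\iint_{\mathcal R}|\Delta u|^2\le\eta^2\iint_{\mathcal R}|u(\sigma')|^2+\Big(\frac{mB^2}{2M}+4\kappa^2m\Big)E(L).\tag{3.6}$$

**Step 3.** A contraction between the scales $h^2$ and $h$.

Keep only $\sigma\le h$ on the left of (3.6), and use $|\Delta u|^2\ge\frac12|u(\sigma)|^2-|u(\sigma')|^2$. This gives
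$$\iint_{\mathcal R}|\Delta u|^2\ge\tfrac12BE(h)-hE(L).$$
On the right,
$$\iint_{\mathcal R}|u(\sigma')|^2\le\int_0^L\min\{\sigma',B\}\,|u(\sigma')|^2\,d\sigma'\le hE(L)+B\big(E(L)-E(h)\big).$$
After division by $B$, (3.6) therefore yields
$$\Big(\frac18+\eta^2\Big)E(h)\le\Big(\eta^2+\frac{1/4+\eta^2+m/2+4\kappa^2m}{K}\Big)E(L).$$
Put $\theta=9\eta^2/(1+9\eta^2)=2^{-2\gamma}$. Since $\theta>\eta^2/(\frac18+\eta^2)$, we can fix $K=K(m,\varepsilon)$ such that, with $K_1=5K^3$,
$$E(h)\le\theta E(K_1h^2)\qquad\text{whenever }h\ge1\text{ and }K_1h^2\le\tau.\tag{3.7}$$

**Step 4.** Conclusion.

Let $h_j=K_1^{2^j-1}$, so that $h_0=1$ and $h_{j+1}=K_1h_j^2$. Take the largest $j$ with $h_j\le n+1$. Then $2^{j+1}\log K_1>\log(n+2)$, and (3.7) gives
$$|u_n|^2=E(1)\le\theta^jd^2\le\Big(\frac{2\log K_1}{\log(n+2)}\Big)^{2\gamma}d^2.$$
By (2.1) and (3.1), $R(x_n)\le C'|u_n|$, where $C'$ depends only on $m$, $\varepsilon$ and the weights. □

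**Corollary 3.2.** *Let $T_n$ and $\gamma$ be as in Theorem 3.1.*

*(i) If $\{z_n\}$ is bounded and $\|z_{n+1}-T_nz_n\|=O(n^{-a})$ for some $a\in(0,1]$, then $R(z_n)=O((\log n)^{-\gamma})$.*

*(ii) If every $A_i$ is odd, then the sequence (1.2) converges strongly to a point of $\Omega$.*

*Proof.* (i) Let $q=\lfloor n^{a/2}\rfloor$. By nonexpansiveness, $z_n$ is within $O(n^{-a/2})$ of $T_{n-1}\cdots T_{n-q}z_{n-q}$. Apply Theorem 3.1 to these $q$ sweeps.

(ii) The set $\Omega$ is convex and symmetric, so it contains $0$, and $\|x_n\|$ decreases to a limit $\ell$. Define $X$ and $u$ as in Step 2, but in forward time on $[0,\infty)$. By oddness, (3.3) also holds with $(u_t,v_t,\bar x_t)$ replaced by its negative. Since $\|X-\bar x\|\le\kappa\|v\|/2$, there is a constant $C$, independent of $b\ge0$, such that
$$\frac d{d\sigma}\|X(\sigma)+X(\sigma+b)\|^2\le C\big(|u(\sigma)|^2+|u(\sigma+b)|^2\big)\quad\text{a.e.}$$
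For fixed $b$, the squared norm tends to $4\ell^2$ as $\sigma\to\infty$, because $v_n\to0$. Hence $\|x_n+x_{n'}\|^2\ge4\ell^2-2C\kappa\sum_{s\ge n}|u_s|^2$ for all $n'\ge n$. By (3.2) and the parallelogram law, $\{x_n\}$ is a Cauchy sequence. Its limit has residual zero. □

The next theorem shows that the logarithm cannot be removed.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that the following statements hold.*

*(i) Let $0<\varepsilon\le1$ and $N\ge N_0(\varepsilon)$. There are two maximal monotone mappings with linear graphs on a separable Hilbert space, a point $x_0$ with $\|x_0\|\le1$, and parameters $r_n\in\{1,1+\varepsilon\}$ such that (1.2), with $T_n=J_{r_n}^{A_2}J_{r_n}^{A_1}$, satisfies*
$$R(x_N)\ge(\log N)^{-\log_2(1/\varepsilon)-C_0}.\tag{3.8}$$
*The same bound holds for Halpern's iteration $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}T_nx_n$.*

*(ii) For each $\varepsilon\in(0,1]$, one choice of $A_1$, $A_2$, $x_0$ and $\{r_n\}$ as in (i) gives (3.8) for all sufficiently large $N=2^s$.*

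*(iii) Suppose instead that all parameters equal $1$, and that each $T_n$ may be chosen as $J_1^{A_2}J_1^{A_1}$ or $J_1^{A_1}J_1^{A_2}$. For every large $N$, there are $A_1,A_2,x_0$ as in (i) and a choice of orders for which (1.2) satisfies $R(x_N)\ge(\log N)^{-C_0}$.*

Here $0\in\Omega$, so $d\le1$.

*Proof.* One resolvent will move a wide packet along $\mathbb Z$, with mean speed $r_n$. The other will let each part of the packet read a code carried by $\{r_n\}$, and will direct it into a channel of suitable length. After at most $\log_2\log N$ readings, the parts reach the ends of their channels simultaneously.

Let $\delta\in(0,1/10)$ be an absolute constant, to be fixed in Step 4. Throughout, $N$ is sufficiently large in terms of $\varepsilon$ and $\delta$.

**Step 1.** The scales and the parameters.

Put $Q=\log N$ and $b_1=N/100$. As long as $b_j\ge Q^4$, define
$$h_j=\lceil Q\sqrt{b_j}\rceil,\qquad b_{j+1}=\delta h_j.$$
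Then $b_{j+1}\le Q\sqrt{b_j}\le b_j/Q$. Let $D$ be the last index with $b_D\ge Q^4$. From $Q^2\le b_D/Q^2\le N^{2^{1-D}}$ we get
$$D\le\log_2\log N.\tag{3.9}$$
By Bertrand's postulate, choose a prime $P_j\in[b_j/(4h_j),\,b_j/(2h_j)]$. Let $p_j$ be the corresponding $P_j$-periodic sequence of Lemma 2.4. We have $P_j\ge Q/8$, $h_j\ge Q^3$, and
$$\prod_{j=1}^DP_j\ge\Big(\frac\delta4\Big)^D\frac{b_1}{b_{D+1}}\ge\Big(\frac\delta4\Big)^D\frac N{100Q^4}.\tag{3.10}$$
Put $\ell_j=2P_jh_j\le b_j$, $t_{D+1}=0$ and $t_j=t_{j+1}+4\ell_j$. Then $t_j\le5b_j$, and in particular $t_1\le N/20$.

Define a speed profile $\rho:[0,\infty)\to\{1,\kappa\}$ as follows. Divide $[t_{j+1},t_j)$ into consecutive half-open intervals of length $h_j$, numbered from $0$. On interval number $2i+b$, where $b\in\{0,1\}$, put
$$\rho=\begin{cases}1,&(-1)^bp_j(i)>0,\\\kappa,&(-1)^bp_j(i)<0.\end{cases}$$
Put $\rho=1$ on $[t_1,\infty)$.

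Define $z_0=0$ and $z_i=z_{i-1}+\rho_i$, where $\rho_i=\rho(z_{i-1})$ for $1\le i\le t_1$. For $t_1<i\le N$, the value $\rho_i\in\{1,\kappa\}$ may be arbitrary. Note that $\rho_1=1$. The parameters are $r_{N-i}=\rho_i$, so $i$ counts sweeps backwards from the end.

**Step 2.** The two mappings.

Consider the tree of words $\nu=(k_1,\dots,k_j)$ with $0\le j\le D$ and $0\le k_i<P_i$. Words of length $D$ are *leaves*. The *offset* of $\nu$ is $o(\nu)=\sum_{i\le j}2k_ih_i$.

For each word $\nu$ of length $j-1$, $1\le j\le D$, take a Euclidean space $F_\nu$ with orthonormal basis $f_{\nu,c}$, $0\le c<2P_j$. Let $F$ be the orthogonal sum of these spaces and of the line spanned by one more unit vector $e_\emptyset$. To the child $\nu k$ of $\nu$ assign
$$e_{\nu k}=\frac1{\sqrt2}\sum_{i=0}^{P_j-1}p_j(i-k)\,(f_{\nu,2i}-f_{\nu,2i+1})\in F_\nu.$$
By Lemma 2.4, the vectors $e_\nu$ are orthonormal.

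For $\nu$ of length $j-1<D$, define its *zone* by
$$Z_\nu=o(\nu)+t_{j+1}+2\ell_j+[0,\ell_j).$$
Divide it into $2P_j$ half-open *slots* of length $h_j$, numbered from $0$. For an integer $\xi$ in slot $c$, put
$$K_\nu(\xi)=I-\frac1{h_j}\,q_{\nu,c}\otimes q_{\nu,c},\qquad q_{\nu,c}=\frac{e_\nu-\sqrt{2P_j}\,f_{\nu,c}}{\sqrt{2P_j+1}},$$
where $q\otimes q$ denotes the projection onto the unit vector $q$. For a leaf $\lambda$, put $Z_\lambda=\{o(\lambda)\}$ and $K_\lambda(o(\lambda))=I-e_\lambda\otimes e_\lambda$. Outside its zone, each $K_\nu(\xi)$ is the identity.

We shall use two properties.

(a) The operator $I-K_\nu(\xi)$ is supported on $\mathbb Re_\nu\oplus F_\nu$, where $F_\nu=0$ for a leaf. These subspaces are orthogonal for distinct words, unless one word is the parent of the other.

(b) The zone of a child lies strictly to the left of the zone of its parent. Indeed, if $\nu$ has length $j-1$, then $Z_{\nu k}\subset o(\nu)+2kh_j+[0,t_{j+1}]$, and $2kh_j<\ell_j$. In particular, all zones lie in $[0,t_1]$.

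Thus the nontrivial factors of $K(\xi)=\prod_\nu K_\nu(\xi)$ act on mutually orthogonal subspaces. Multiplication by $K(\xi)$ defines a self-adjoint operator $K$ on $H_0=\ell^2(\mathbb Z;F)$ with $0\le K\le I$.

On $H=H_0\oplus H_0$, let $A_1$ be the normal cone mapping of the subspace $L$ from Lemma 2.5. Then $J_r^{A_1}=P_L$ for every $r>0$, and
$$R((x,0))^2\ge\langle(I-K)x,x\rangle\ge\sum_{\lambda\text{ a leaf}}\langle x(o(\lambda)),e_\lambda\rangle^2.\tag{3.11}$$
Let $(Ux)(\xi)=x(\xi+1)$, and define $A_2(x,0)=\{x-Ux\}\times H_0$, with domain $H_0\times\{0\}$. This mapping is maximal monotone, and $J_r^{A_2}(x,y)=(M_rx,0)$, where
$$M_r=\sum_{k\ge0}\frac{r^k}{(1+r)^{k+1}}U^k.$$
In other words, $(M_rx)(\xi)=\mathbb E\,x(\xi+X)$ for a geometric random variable $X\ge0$ of mean $r$.

Finally, let $x_0=(\psi,0)$, where $\psi(\xi)=e_\emptyset/\sqrt{4N}$ for $N/10\le\xi<4N$, and $\psi(\xi)=0$ otherwise.

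**Step 3.** A formula for the iterates.

Let $X_1,\dots,X_N$ be independent geometric variables with means $\rho_1,\dots,\rho_N$. Fix a leaf $\lambda=(k_1,\dots,k_D)$, and let $\nu_j$ be its initial segment of length $j$. Put
$$\xi_i=o(\lambda)+X_1+\dots+X_i,\qquad\psi_i=M_{\rho_1}K\cdots M_{\rho_i}K\psi.$$
Then
$$\psi_i(o(\lambda))=\mathbb E\big[K(\xi_1)\cdots K(\xi_i)\psi(\xi_i)\big].\tag{3.12}$$

Fix a path, and let $\Pi_\nu=K_\nu(\xi_1)\cdots K_\nu(\xi_i)$. The path is nondecreasing. By (b), all nontrivial factors belonging to a parent act before those belonging to its children. By (a), we may therefore regroup $K(\xi_1)\cdots K(\xi_i)$ as the product of the $\Pi_\nu$, with shorter words acting first.

Apply this product to $e_\emptyset$. Just before $\Pi_\nu$ acts, the component in $F_\nu$ is zero. Consequently, for $i\ge1$,
$$\langle K(\xi_1)\cdots K(\xi_i)e_\emptyset,e_\lambda\rangle=\mathbf 1_{\{X_1\ge1\}}\prod_{j=1}^D\langle\Pi_{\nu_{j-1}}e_{\nu_{j-1}},e_{\nu_j}\rangle.\tag{3.13}$$
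The indicator is the contribution of $\Pi_\lambda$. The left side always has modulus at most one.

**Step 4.** On a typical path, each factor of the product in (3.13) is at least $\varepsilon/60$.

Put $W_i=X_1+\dots+X_i-z_i$. Call a path *good* if
$$|W_i|\le N/10\quad(i\le N),\qquad|W_i|\le\delta\varepsilon h_j\quad(i\le t_j,\ 1\le j\le D).$$
Since $h_j^2/t_j\ge Q^2/5$ and $h_j\ge Q^3$, Lemma 2.3 shows that the probability of failure is at most
$$2N(D+1)\exp(-c'\delta^2\varepsilon^2Q^2)\le1/N,$$
where $c'>0$ is absolute.

Consider a good path and an index $i$ with $\psi(\xi_i)\ne0$. By time $i$ the path has passed all zones. Fix $j$, and abbreviate $\nu=\nu_{j-1}$, $k=k_j$, $h=h_j$, $P=P_j$ and $p=p_j$. Let $n_c$ be the number of indices $l\ge1$ for which $\xi_l$ lies in slot $c$ of $Z_\nu$. All these indices are smaller than $t_j$, because $z_{t_j}\ge t_j$ places $\xi_{t_j}$ to the right of $Z_\nu$.

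Put $o'=o(\lambda)-o(\nu_j)$. Then $0\le o'\le2b_{j+1}=2\delta h$. The point $\xi_l$ lies in slot $c$ exactly when
$$z_l+W_l+o'\in I_c:=t_{j+1}+2\ell_j+(c-2k)h+[0,h).$$
The interval $I_c$ is one of the intervals of the speed profile. Denote the value of $\rho$ on it by $\rho(I_c)$.

Move both endpoints of $I_c-o'$ inwards by $\delta\varepsilon h$, or both outwards by $\delta\varepsilon h$. The numbers of points $z_l$ in the two resulting intervals bound $n_c$ from below and above. Each of these intervals meets at most three intervals of the profile, so it contains $\int1/\rho+O(1)$ points $z_l$. Its length is $h+O(\delta\varepsilon h)$, its part outside $I_c$ has length $O(\delta h)$, and $1/\rho$ varies by at most $\varepsilon$. Hence, with absolute implied constants,
$$n_c=\frac h{\rho(I_c)}+O(\delta\varepsilon h),\qquad\varphi_c:=1-\Big(1-\frac1h\Big)^{n_c}=1-e^{-1/\rho(I_c)}+O(\delta\varepsilon).$$

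By construction, $(\rho(I_{2s}),\rho(I_{2s+1}))$ equals $(1,\kappa)$ if $p(s-k)>0$, and equals $(\kappa,1)$ otherwise. Also $e^{-1/\kappa}-e^{-1}\ge\varepsilon/(2e)$. We can therefore fix the absolute constant $\delta$ so that
$$\operatorname{sgn}p(s-k)\,(\varphi_{2s}-\varphi_{2s+1})\ge\varepsilon/6\qquad(0\le s<P).\tag{3.14}$$

The operator $\Pi_\nu$ applies the factors $I-\varphi_c\,q_{\nu,c}\otimes q_{\nu,c}$ in the order $c=2P-1,\dots,0$. Start from $e_\nu$, and let $a_c$ be the coefficient of $e_\nu$ just before factor $c$ acts. This factor multiplies $a_c$ by $1-\varphi_c/(2P+1)$. It gives $f_{\nu,c}$ the coefficient $a_c\varphi_c\sqrt{2P}/(2P+1)$, which the other factors leave unchanged.

In particular, $a_c\ge1/e$ and $a_{2s}=a_{2s+1}(1+O(1/P))$. Since $P\ge Q/8$ is large, (3.14) and Lemma 2.4 give
$$\begin{aligned}\langle\Pi_\nu e_\nu,e_{\nu k}\rangle&=\frac{\sqrt P}{2P+1}\sum_{s=0}^{P-1}p(s-k)\,(a_{2s}\varphi_{2s}-a_{2s+1}\varphi_{2s+1})\\&\ge\frac{P-1}{2P+1}\cdot\frac\varepsilon{7e}\ge\frac\varepsilon{60}.\end{aligned}$$

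**Step 5.** Proof of (i).

We have $\mathbb P(X_1\ge1)\ge1/2$. Since $i\le z_i\le2i$ and $o(\lambda)\le N/20$, a good path satisfies $N/10\le\xi_i<4N$ whenever $N/4\le i\le N$. By (3.12), (3.13) and Step 4,
$$\sqrt{4N}\,\langle\psi_i(o(\lambda)),e_\lambda\rangle\ge\begin{cases}-1/N,&0\le i<N/4,\\\frac13(\varepsilon/60)^D,&N/4\le i\le N.\end{cases}\tag{3.15}$$
Here we used that $1/N=o((\varepsilon/60)^D)$, by (3.9).

For (1.2), $x_N=(\psi_N,0)$. For Halpern's iteration, linearity gives $x_N=\frac1{N+1}\sum_{i=0}^N(\psi_i,0)$. In both cases, each leaf coordinate in (3.11) is at least $(\varepsilon/60)^D/(5\sqrt{4N})$. Counting the leaves by (3.10), we obtain
$$R(x_N)\ge\frac1{100Q^2}\Big(\frac{\sqrt\delta\,\varepsilon}{120}\Big)^D.$$
Together with (3.9), this proves (3.8).

**Step 6.** Proofs of (ii) and (iii).

The construction for a given $N$ prescribes $r_n$ only for some $n\in[N/2,N)$. Thus one sequence $\{r_n\}$ serves all $N=2^s$ with $s\ge s_0$, where $s_0\ge2$ is large. Take the Hilbert direct sum of these examples, and multiply the $s$th initial point by $1/s$. The resulting initial point has norm at most one, and the resolvents act componentwise. The extra factor $1/s=\log2/\log N$ is absorbed by increasing $C_0$. This proves (ii).

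For (iii), use the construction with $\varepsilon=1$ and with $\rho_i=1$ for $i>t_1$. Replace $M_2$ by $M_1^2$. The corresponding increment is a sum of two independent geometric variables of mean one. It has mean two and satisfies the hypothesis of Lemma 2.3, so (3.15) remains valid.

Realize a step with $\rho_i=1$ by the sweep $J_1^{A_2}P_L$. Realize a step with $\rho_i=2$ by that sweep followed by $P_LJ_1^{A_2}$. The last $P_L$ of such a pair is absorbed by the first $P_L$ of the next step, and the final step has $\rho_1=1$. Thus $z_i$ sweeps produce $(\psi_i,0)$. Some $i\in[N/2,N]$ has $z_i=N$, and the argument of Step 5 applies to it. □

We next show that the common parameter in Theorem 3.1 is essential. In the two remaining examples, $e_0,e_1,\dots$ is the standard basis of $\ell^2$, and $V_j=\operatorname{span}\{e_{j-1},e_j\}$ for $j\ge1$.

**Theorem 3.4.** *For every $\varepsilon>0$, there are $c>0$ and bounded skew-adjoint operators $A_1,A_2$ on $\ell^2$ with the following property. For every $N$, there are a unit vector $x_0$ and parameters $r_n,r_n'\in\{1,1+\varepsilon\}$ such that the iteration $x_{n+1}=J_{r_n'}^{A_2}J_{r_n}^{A_1}x_n$ satisfies $R(x_N)\ge c$.*

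*Proof.* Let $B$ be a large integer, and put $N_j=2^jB$ and $\omega_j=\pi/(2N_j)$. For $b\in\{0,1\}$, define a skew-adjoint operator $\Theta_b$ by
$$\Theta_be_{j-1}=\omega_je_j,\qquad\Theta_be_j=-\omega_je_{j-1}\qquad(j\ge1,\ j\equiv b\bmod2),$$
and $\Theta_0e_0=0$. Determine $A_1,A_2$ from
$$A_1+\kappa A_2=\Theta_0,\qquad\kappa A_1+A_2=\Theta_1.$$
Below, $C$ denotes constants depending only on $\varepsilon$. For a unit vector $x\in V_j$ we have $\|A_iA_lx\|\le C\omega_j^2$, $i,l\in\{1,2\}$. Choose $(r,r')$ so that $rA_1+r'A_2=\Theta_b$, where $b\equiv j\bmod 2$. The identities $J_r^A=I-rJ_r^AA=I-rA+r^2J_r^AA^2$ give
$$\|J_{r'}^{A_2}J_r^{A_1}x-e^{-\Theta_b}x\|\le C\omega_j^2.$$

The rotation $e^{-\Theta_b}$ carries $e_j$ to $e_{j-1}$ in $N_j$ steps within $V_j$. Joining these paths for $j=\dots,3,2,1$ gives a sequence of unit vectors that is infinite to the left and ends at $e_0$. Let $x_0$ be its term $N$ steps before the end, and use the corresponding parameters. By nonexpansiveness,
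$$\|x_N-e_0\|\le C\sum_jN_j\omega_j^2\le C/B.$$
Now $\max_i\|A_ie_0\|\ge\omega_1/(1+\kappa)$ and $\|A_i\|\le C\omega_1$. For $B$ large, independently of $N$, it follows that $\max_i\|A_ix_N\|\ge\omega_1/(2+2\kappa)$. Finally, $\|x-J_1^{A_i}x\|\ge\|A_ix\|/(1+\|A_i\|)$. □

For subdifferentials, a polynomial rate holds under all these changes.

**Theorem 3.5.** *(i) Let $A_i=\partial f_i$, with $f_i$ proper, convex and lower semicontinuous. Let the sweeps in (1.2) have arbitrary arrangements and arbitrary parameters $r_{n,i}\in[1,1+\varepsilon]$. Then*
$$R(x_n)\le C\,d\,(n+2)^{-1/(2\Lambda)},\qquad\Lambda=\max\{4m,1+\varepsilon\},$$
*where $C$ depends only on $m$, $\varepsilon$ and the weights.*

*(ii) There are absolute constants $m_0,C_1$ such that, for every $m\ge m_0$, there are $c_m>0$ and a list of $m$ closed subspaces of a Hilbert space with the following property. For every $N=2^{D+1}-2$, $D\ge1$, some unit vector $x_0$ and some $N$ sweeps, each a product of the $m$ orthogonal projections in some order, give $R(x_N)\ge c_mN^{-C_1/m}$.*

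*Proof.* (i) Normalize $\min f_i=0$. In sweep $s$, let $y_{s,i}$ be the output of the $i$th resolvent and $y_{s,i}+g_{s,i}$ its input. Put
$$G_s^2=\sum_iw_i\|g_{s,i}\|^2,\qquad F_s=2\sum_iw_ir_{s,i}f_i(y_{s,i}).$$
Convexity of the squared norm, applied in each block, gives for every $z\in H$
$$\|x_{s+1}-z\|^2\le\|x_s-z\|^2-G_s^2+2\sum_iw_i\langle g_{s,i},z-y_{s,i}\rangle.\tag{3.16}$$
Taking $z\in\Omega$ and using the subgradient inequality shows that $\sum_s(G_s^2+F_s)\le d^2$.

Next take $z=x_t$. We have
$$\langle g_{s,i},x_t-y_{s,i}\rangle\le\|g_{s,i}\|\,\|x_t-y_{t,i}\|+r_{s,i}\big(f_i(y_{t,i})-f_i(y_{s,i})\big).$$
Also $x_t-y_{t,i}=g_{t,i}+\sum_{l\prec i}w_lg_{t,l}$. The last sum has at most $m-1$ terms and is empty for at least one $i$. Hence $\sum_iw_i\|x_t-y_{t,i}\|^2\le m^2G_t^2$. Summing (3.16) over $s=t,\dots,n$ now gives
$$\sum_{s=t}^n(G_s^2+F_s)\le2mG_t\sum_{s=t}^nG_s+\kappa(n-t+1)F_t.$$

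Denote the left side by $S_j$, where $j=n-t+1$, and put $U_k=\sum_{j\le k}S_j/j$. Divide by $j$ and sum over $j\le k$. The Cauchy–Schwarz inequality and Lemma 2.2 give
$$U_k\le\Lambda S_k=\Lambda k(U_k-U_{k-1}).$$
Therefore
$$G_n^2\le U_1\le U_{n+1}\prod_{k=2}^{n+1}\Big(1-\frac1{\Lambda k}\Big)\le\Lambda d^2\Big(\frac2{n+2}\Big)^{1/\Lambda},$$
and (2.1) proves (i).

(ii) Let $M=\lfloor m/4\rfloor$ and $\omega=e^{2\pi\mathrm i/M}$. Below, $C$ denotes absolute constants. Work in $\ell^2\oplus\ell^2$, and identify $V_j\oplus V_j$ with $\mathbb C^2$. Choose $\alpha_j\in(0,1/2)$ such that $\zeta_j=1-\alpha_j+\alpha_j\bar\omega$ has argument $-\vartheta_j$, where $\vartheta_j=\pi/(2^{j+2}M)$. Then
$$|\zeta_j|=\frac{\cos(\pi/M)}{\cos(\pi/M-\vartheta_j)},\qquad1-|\zeta_j|^{2M}\le2M\vartheta_j\tan\frac\pi M\le\frac C{2^jM}.\tag{3.17}$$
Choose an orthonormal basis $f_j,f_j'$ of $\mathbb C^2$ such that the unit vectors
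$$v_{j,a}=\sqrt{1-\alpha_j}\,f_j+\sqrt{\alpha_j}\,\omega^af_j',\qquad a\in\mathbb Z/M\mathbb Z,$$
satisfy $v_{j,0}=(1,0)$. The projection of $v_{j,a-1}$ onto $\mathbb Cv_{j,a}$ is $\zeta_jv_{j,a}$.

For $b\in\{0,1\}$, let $L_{b,a}$ be the closed sum of the lines $\mathbb Cv_{j,a}$ with $j\equiv b\bmod2$, together with $\mathbb R(e_0,0)$ if $b=0$. Then $L_{b,0}=\ell^2\oplus0$. List each $L_{b,a}$ twice, and complete the list with copies of the whole space.

For fixed $b$, a *forward pass* projects onto $L_{b,a}$ for $a=1,\dots,M$, and a *backward pass* does so for $a=M-1,\dots,0$. On $V_j\oplus0$ with $j\equiv b$, these act as multiplication by $\zeta_j^M$ and $\bar\zeta_j^M$, respectively. A sweep of *type $b$* makes two forward passes for $b$, followed by one forward and one backward pass for $1-b$. The last two passes together act diagonally on $\ell^2\oplus0$.

For $j\equiv b$, a sweep of type $b$ thus preserves $V_j$ and its orthogonal complement in $\ell^2$. By (3.17), on $V_j$ it is within $C/(2^jM)$ of a rotation through $\pi/2^{j+1}$. Hence $2^j$ such sweeps send $e_j$ to a vector of $V_j$ whose $e_{j-1}$-coordinate has modulus at least $1-C/M$.

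Start at $(e_D,0)$, and carry this out for $j=D,\dots,1$. At the beginning of stage $j$, all coordinates with index below $j$ vanish. After $N=2^{D+1}-2$ sweeps, the $e_0$-coordinate therefore has modulus at least $(1-C/M)^D$. For $m$ large,
$$R(x_N)\ge\operatorname{dist}(x_N,L_{1,1})\ge\sqrt{1-|\zeta_1|^2}\,(1-C/M)^D\ge c_mN^{-C_1/m}.\qquad\square$$

**Remark 3.6.**

(1) Consider (1.1) with fixed $k\ge2$, $l$ and $a_j$. Theorem 3.1 applies with $m=k+l$, and Theorem 3.3 applies when all but two factors of $S_{r_n}$, and all resolvents in $G_{r_n}$, are the identity. So the best exponent of $\log n$ for the iteration of this operator is $\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. We do not determine the additive constant.

(2) Corollary 3.2(i) covers bounded orbits of the scheme
$$z_{n+1}=\sigma_n\mu f(z_n)+(I-\sigma_nV)T_nz_n,\qquad\sigma_n=O(n^{-a}),$$
where $f$ is a contraction and $V$ is a bounded strongly positive operator, as in [12, 13]. By Theorem 3.3, a logarithmic rate is already unavoidable in Halpern's special case. We make no claim about the extragradient and CQ steps of [13].

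(3) The lower bounds concern the last iterate under unfavourable schedules. They do not address randomly chosen schedules, and the best iterate still has residual $O(n^{-1/2})$.

(4) Several ideas come from earlier work. Comparing resolvent steps over pairs of times goes back to Crandall and Liggett [5], and Step 3 of Theorem 3.1 uses Widman's hole-filling device [18]. Corollary 3.2(ii) adapts the argument for odd mappings in [1]. Using earlier iterates as comparison points, as in Theorem 3.5(i), is a technique of Shamir and Zhang [15]. Successive transfers between orthogonal vectors appear in divergent products of projections [10]. Synchronization by Legendre sequences is classical in signal design [7, 8].
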